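\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\inn}[1]{\langle #1\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator{\trc}{Tr}
\DeclareMathOperator{\sgn}{sign}

\title{A Short Proof of the Hardness of SQ-learning Stabilizer States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gollakota and Liang showed that, under uniformly random Pauli measurements, a
statistical query (SQ) learner for $n$-qubit stabilizer states needs
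$2^{\Omega(n^2)}$ queries to improve significantly on the maximally mixed
state. Their argument works at tolerance $2^{-n/2}$ and goes through the
statistical dimension of the class. We give an elementary proof, a few lines
long, of a stronger statement: at any tolerance of at least $2^{-n}$, no number
of queries suffices, even for computational basis states. This range includes
every tolerance at which their method can give a bound. Separately, we determine
how much further the tolerance can be lowered. The $2^{\Omega(n^2)}$ bound holds
at tolerance $2^{-cn}$ for every $c<3/2$ and fails for every $c>3/2$.
\end{abstract}

\section{Introduction}

In the PAC framework of Aaronson \cite{Aar07}, to learn a quantum state is to
predict how it responds to measurements drawn from a given distribution.
Rocchetto \cite{Roc18} showed that stabilizer states can be learned efficiently
from noiseless Pauli measurements. The usual route from such an algorithm to a
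noise-tolerant one is the statistical query (SQ) model of Kearns \cite{Kea98},
in which the learner sees averages of bounded functions of the data, each up to
an additive tolerance $\tau$. The main theorem of Gollakota and Liang says that
this route is closed.

Let $D$ be the uniform distribution on Pauli measurements. Under $D$, the
maximally mixed state predicts any pure state with squared loss $2^{-n}-4^{-n}$.
This is the value that a learner has to beat.

\begin{theorem}[{\cite[Theorem 1.1, formally Corollary 4.7]{GL22}}]\label{thm:GL}
At tolerance $2^{-O(n)}$, an SQ learner for $n$-qubit stabilizer states under
$D$ needs $2^{\Omega(n^2)}$ queries to reach squared loss $2^{-O(n)}$, meaning a
loss significantly below that of the maximally mixed state.
\end{theorem}

The proof in \cite{GL22} takes $\tau=2^{-n/2}$. It bounds the intersection of
two stabilizer groups, deduces a bound on pairwise correlations, and combines
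this with the number of stabilizer states to estimate a statistical dimension.
It then invokes a general lower bound of Goel et al.\ \cite{GGJKK20}. Using none
of these steps, we prove the following.

\begin{theorem}\label{thm:main}
Let $0<\gamma\le1$. Consider an SQ learner under $D$ that makes any number of
queries, each of tolerance at least $2^{-n}$. There are a computational basis
state and a valid oracle for it on which the learner reaches squared loss at
most $(1-\gamma)2^{-n}$ with probability at most $2^{-n}/\gamma$.
\end{theorem}

Computational basis states are stabilizer states, so this implies
Theorem~\ref{thm:GL}, with infinity in place of $2^{\Omega(n^2)}$. A
constant-factor improvement on the maximally mixed state has probability
$O(2^{-n})$. Taking $\gamma=2^{1-n}$, even an additive improvement of $4^{-n}$
has probability at most $1/2$.

The idea is that on a computational basis state, all but a $2^{-n}$ fraction of
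Pauli measurements return a fair coin. The oracle may therefore answer as if all
of them did, and the learner is left to guess.

The informal statement in \cite[Theorem 1.1]{GL22} gives the tolerance as
$2^{-O(n^2)}$, whereas the formal one has $2^{-O(n)}$. Our second result settles
which readings are true. In particular, the claim is false at tolerance
$2^{-cn^2}$ for every constant $c>0$.

\begin{theorem}\label{thm:threshold}
Consider SQ-learning $n$-qubit stabilizer states under $D$.
\begin{enumerate}
\item[(a)] Fix $0<\delta\le1/2$. At tolerance $2^{-(3/2-\delta)n}$, reaching
squared loss $2^{-n}-2\cdot4^{-n}$ requires $2^{(1/8-o(1))\delta^2n^2}$ queries.
\item[(b)] At tolerance $2^{-3n/2-2}$, the state can be identified exactly with
$O(n^2)$ queries.
\end{enumerate}
\end{theorem}

The paper is arranged as follows.
\begin{itemize}
\item Section~\ref{sec:prelim} recalls the model.
\item Section~\ref{sec:main} contains the whole proof of
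Theorem~\ref{thm:main}, and hence of Theorem~\ref{thm:GL}. For completeness,
Section~\ref{sec:parity} recovers the two lower bounds of \cite{GL22} for parity
measurements by the classical arguments.
\item Section~\ref{sec:small} proves Theorem~\ref{thm:threshold}. This takes
more work. It concerns tolerances that the argument of \cite{GL22} does not
reach, and the short proof does not depend on it.
\end{itemize}

\subsection{Related work}

The closest work is \cite{GL22}, and we know of no other proof of its
$2^{\Omega(n^2)}$ bound. Arunachalam, Havl\'i\v{c}ek and Schatzki \cite{AHS23}
and Nietner \cite{Nie23} use variance bounds to show that learning stabilizer
states takes $\Omega(\tau^22^n)$ \emph{quantum} statistical queries. There the
learner may choose any bounded observable, and the bound is $2^{O(n)}$.

Our ingredients are standard. Answering queries as if the labels were random
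goes back to Kearns \cite{Kea98} and Blum et al.\ \cite{BFJKMR94}, and was
streamlined by Sz\"or\'enyi \cite{Szo09}. The splitting of a query in
\eqref{eq:split} is due to Bshouty and Feldman \cite{BF02}. It is folklore that
statistical queries cannot separate distributions that are very close in total
variation. That most Pauli measurements are unbiased on a stabilizer state is
used in \cite{GL22} to compute $L^2$ norms. Our observation is that using it to
compute an $L^1$ norm makes the rest of that proof unnecessary.

Section~\ref{sec:small} draws on the known connection between moments of
stabilizer states and self-orthogonal codes \cite{NRS01,GNW21}, of which we
derive the part we need. Our moment bound is similar in spirit to the
hypercontractive inequality of Ellis, Kindler and Lifshitz \cite{EKL22}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation and terminology.}
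Let $\cP_n^+=\{I,X,Y,Z\}^{\otimes n}$ and $\cP_n=\pm\cP_n^+$. We identify
$P\in\cP_n$ with the two-outcome measurement $(I+P)/2$, so that $D$ is uniform
on $\cP_n$. Measuring a state $\rho$ with $P$ gives a label $\ell\in\{-1,1\}$
with mean $f_\rho(P)=\trc(P\rho)$. We write
$\inn{f,g}_D=\ex_{P\sim D}[f(P)g(P)]$ and $\|f\|_D^2=\inn{f,f}_D$. The matrices
$2^{-n/2}P$ with $P\in\cP_n^+$ form an orthonormal basis, so
\begin{equation}\label{eq:parseval}
\inn{f_\rho,f_\sigma}_D=2^{-n}\trc(\rho\sigma).
\end{equation}
In particular, $\|f_\rho-f_{I/2^n}\|_D^2=2^{-n}-4^{-n}$ for pure $\rho$.

A \emph{stabilizer state} is a state $2^{-n}\sum_{P\in S}P$, where
$S\subseteq\cP_n\setminus\{-I\}$ is an abelian group of order $2^n$. The
computational basis states $\ket y\bra y$, $y\in\{0,1\}^n$, are examples. We
abbreviate $f_{\ket y\bra y}$ to $f_y$.

\subsection{The learning model}

\begin{definition}[{\cite[Definition 2.2]{GL22}}]
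A \emph{query} is a function $\varphi:\cP_n\times\{-1,1\}\to[-1,1]$ together
with a tolerance $\tau>0$. A valid oracle for $\rho$ may return any number
within $\tau$ of $\ex[\varphi(P,\ell)]$, where $P\sim D$ and $\ell$ is the
outcome of measuring $\rho$ with $P$. The learner finally outputs a hypothesis
$h$, whose \emph{squared loss} is $\|h-f_\rho\|_D^2$.
\end{definition}

Learners may be adaptive and randomized. Unless another probability is stated,
they must succeed with probability at least $2/3$ for every target and every
valid oracle. In \cite{GL22} the hypothesis is $f_\sigma$ for some state
$\sigma$. Our lower bounds allow any real-valued $h$.

Every query can be written as $\varphi(P,\ell)=a(P)+\ell\,b(P)$, where
$b(P)=\frac12(\varphi(P,1)-\varphi(P,-1))$ lies in $[-1,1]$. Thus
\begin{equation}\label{eq:split}
\ex[\varphi(P,\ell)]=\ex[a(P)]+\inn{b,f_\rho}_D .
\end{equation}
We call $\ex[a(P)]$ the \emph{null answer}. It does not depend on $\rho$.

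\section{Lower bounds from computational basis states}

\subsection{Impossibility of learning from uniform Pauli measurements}
\label{sec:main}

We need one fact: a single vector cannot approximate many orthogonal ones.

\begin{lemma}\label{lem:guess}
Let $g_1,\dots,g_m$ be orthogonal vectors of squared norm $\kappa>0$, and let
$\gamma>0$. If some $h$ has $\|h-g_i\|^2\le(1-\gamma)\kappa$ for all $i$, then
$m\le1/\gamma$.
\end{lemma}
\begin{proof}
The mean $\bar g$ minimizes the average squared distance to the $g_i$, so
\[
(1-\gamma)\kappa\ \ge\ \frac1m\sum_i\|\bar g-g_i\|^2
\ =\ \kappa-\|\bar g\|^2\ =\ (1-1/m)\kappa. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The value $f_y(P)=\bra yP\ket y$ is zero unless $P\in\pm\{I,Z\}^{\otimes n}$,
an event of probability $2^{-n}$. So for every query and every $y$,
\begin{equation}\label{eq:l1}
|\inn{b,f_y}_D|\le\ex|f_y(P)|=2^{-n}.
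\end{equation}
By \eqref{eq:split}, the oracle that always gives the null answer is valid for
all $y$ at once. Use this oracle and choose $y$ uniformly. The learner's output
$h$ is then independent of $y$.

By \eqref{eq:parseval}, the $2^n$ functions $f_y$ are orthogonal with squared
norm $2^{-n}$. By Lemma~\ref{lem:guess}, $h$ has loss at most $(1-\gamma)2^{-n}$
for at most $1/\gamma$ of them. The success probability is therefore at most
$2^{-n}/\gamma$ on average over $y$, and hence for some $y$.
\end{proof}

We remark that no range of tolerance has been lost by dropping the statistical
dimension. The bound used in \cite[Theorem 2.4]{GL22} says nothing unless the
average of $|\inn{f_\rho,f_\sigma}_D|$ over all pairs from the class is at most
$\tau^2$. For any finite class of states with mean $\bar\rho$, this average is
$2^{-n}\trc(\bar\rho^2)\ge4^{-n}$ by \eqref{eq:parseval}. So that method
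requires $\tau\ge2^{-n}$, whichever class it is applied to.

Goel et al.\ \cite{GGJKK20} also allow unbounded queries with
$\|\varphi(\cdot,\pm1)\|_D\le1$. At the tolerance $2^{-n/2}$ of \cite{GL22}, our
proof covers these too, on replacing \eqref{eq:l1} with
$|\inn{b,f_y}_D|\le\|b\|_D\|f_y\|_D\le2^{-n/2}$.

\subsection{Lower bounds for parity measurements}\label{sec:parity}

When the null answer is valid only for most targets, one adds the usual union
bound \cite{Kea98,Szo09}. It applies to any distribution on measurements.

\begin{lemma}\label{lem:union}
Let $\rho$ be a random target. Suppose that each fixed $b$ with values in
$[-1,1]$ has $|\inn{b,f_\rho}|>\tau$ with probability at most $p$, and that each
fixed hypothesis succeeds with probability at most $p'$. Then, for a suitable
valid oracle, a learner making $q$ queries of tolerance $\tau$ succeeds with
probability at most $qp+p'$.
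\end{lemma}
\begin{proof}
Let the oracle give the null answer when that is valid, and the exact answer
otherwise. Fix the learner's coins. Feeding it null answers determines at most
$q$ queries and one hypothesis, none depending on $\rho$. The actual run departs
from this one with probability at most $qp$.
\end{proof}

Let $D'$ be uniform on the \emph{parity measurements}
$Z^x=Z^{x_1}\otimes\dots\otimes Z^{x_n}$, $x\in\{0,1\}^n$.

\begin{corollary}[{\cite[Theorems 1.2 and 1.3]{GL22}}]
Learning stabilizer states under $D'$ to squared loss $1/3$ requires
$\Omega(2^{n/3})$ queries of tolerance $2^{-n/3}$. Learning them under $D'$ from
examples whose labels are flipped independently with probability $\eta$ is at
least as hard as Learning Parity with Noise (LPN) at rate $\eta$.
\end{corollary}
\begin{proof}
The functions $f_y(Z^x)=(-1)^{x\cdot y}$ are orthonormal under $D'$, so
$\sum_y\inn{b,f_y}_{D'}^2\le1$. For uniform $y$, Lemma~\ref{lem:union} applies
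with $p=2^{-n}/\tau^2$ and, by Lemma~\ref{lem:guess}, $p'=\frac32\cdot2^{-n}$.
This gives the first claim.

For the second, the map $(x,\ell)\mapsto(Z^x,\ell)$ turns LPN examples with
secret $y$ into noisy examples for $\ket y\bra y$. If $h$ has squared loss
$\epsilon$, then $x\mapsto\sgn h(Z^x)$ predicts the parity with error at most
$\epsilon$. (As usual, an efficient learner must output an efficiently evaluable
hypothesis.)
\end{proof}

\section{The threshold for the tolerance}\label{sec:small}

\subsection{Hardness above the threshold}

Below tolerance $2^{-n}$ we use a larger family of targets. Let
$Q(x)=\sum_{i\le j}Q_{ij}x_ix_j$ have independent uniform coefficients in
$\F_2$, and put
\[
\ket{\psi_Q}=2^{-n/2}\sum_{x\in\F_2^n}(-1)^{Q(x)}\ket x .
\]
This is a stabilizer state, since it is prepared from $\ket+^{\otimes n}$ by $Z$
and controlled-$Z$ gates. We will bound $p$ in Lemma~\ref{lem:union} through a
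moment of order $\Theta(n)$.

View a set $G\subseteq\F_2^n\times\F_2^n$ as the edge set of a bipartite graph.
To a $k$-tuple of edges $(x^1,y^1),\dots,(x^k,y^k)$ associate the $n\times2k$
matrix $A$ with columns $x^1,\dots,x^k,y^1,\dots,y^k$. Call the tuple
\emph{balanced} if $AA^{\mathsf T}=0$ over $\F_2$. The coefficient of $Q_{ij}$
in $\sum_l(Q(x^l)+Q(y^l))$ is $(AA^{\mathsf T})_{ij}$, so
\begin{equation}\label{eq:balanced}
\ex_Q\prod_{l=1}^k(-1)^{Q(x^l)+Q(y^l)}=
\begin{cases}1&\text{if the tuple is balanced,}\\0&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:count}
Let $M\ge1$, and suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $|G|\le M^2$, and each of $x$, $y$ and $x+y$ takes any given value on
at most $M$ edges $(x,y)\in G$.
\item[(ii)] For some $\Delta\ge M$, one side of $G$ has at most $M^2/\Delta$
non-isolated vertices, each of degree at most $2\Delta$.
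\end{enumerate}
Then $G$ has at most $(32k4^kM)^k$ balanced $k$-tuples.
\end{lemma}
\begin{proof}
Assume that $G$ is nonempty. For a balanced tuple, the row space
$T\subseteq\F_2^{2k}$ of $A$ satisfies $T\subseteq T^\perp$, so $\dim T\le k$.
There are at most $(4^k)^k$ such spaces. It remains to show that at most
$(32kM)^k$ tuples have a given row space $T$.

In case (i), choose an integer $t$ with $8kM\le2^t<16kM$ and a uniformly random
$H\in\F_2^{t\times n}$, and hash each edge $(x,y)$ to $(Hx,Hy)$. Two distinct
edges collide with probability $2^{-t}$ if they agree in $x$, in $y$ or in
$x+y$. Otherwise their differences in $x$ and in $y$ are linearly independent,
and they collide with probability $4^{-t}$. A given edge thus collides with some
other edge of $G$ with probability at most $3M2^{-t}+M^24^{-t}\le1/(2k)$. So for
some $H$, at least half of the tuples with row space $T$ consist of
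collision-free edges. Such a tuple is determined by $HA$, whose $t$ rows lie in
$T$. The number of tuples is therefore at most $2\cdot2^{kt}\le(32kM)^k$.

In case (ii), by symmetry let the small side be that of $x$. Let $T_0$ be the
subspace of $T$ vanishing on the first $k$ coordinates, and let $r=\dim T_0$.
Since $T_0$ is self-orthogonal and supported on $k$ coordinates, $r\le k/2$. The
projection of $T$ to the first $k$ coordinates has dimension at most $k-r$, so a
fixed set of at most $k-r$ columns $x^l$ determines all the $x^l$. Given these,
a fixed set of $r$ columns $y^l$ determines the rest of $A$, and each of them is
a neighbor of the corresponding $x^l$. The number of tuples is at most
\[
(M^2/\Delta)^{k-r}(2\Delta)^r=2^rM^k(M/\Delta)^{k-2r}\le(2M)^k. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:moment}
Let $W$ be a complex matrix indexed by $\F_2^n$, with
$\sum_{x+y=c}|W_{xy}|^2\le1$ for every $c\in\F_2^n$. Put
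$F(Q)=\sum_{x,y}W_{xy}(-1)^{Q(x)+Q(y)}$. For every even $k\ge2$,
\[
\|F\|_k:=\big(\ex_Q|F(Q)|^k\big)^{1/k}\le140\,n^2k4^k2^{n/2}.
\]
\end{lemma}
\begin{proof}
Place $(x,y)$ in $G_s$, where $s$ is the least integer in $\{1,\dots,n\}$ with
$|W_{xy}|^2>2^{-s}$, or $s=n$ if there is none. On $G_s$ we have
$|W_{xy}|^2\le2^{1-s}$, and each value of $x+y$ occurs at most $2^s$ times. With
$M=2^{(n+s)/2}$, we have $2^s\le M$ and $|G_s|\le M^2$.

For each of the two sides and each $\Delta\in\{M,2M,\dots,2^{n-1}M\}$ in turn,
form a piece from the unassigned edges of $G_s$ whose endpoint on that side has
$G_s$-degree in $(\Delta,2\Delta]$. These $2n$ pieces satisfy (ii) of
Lemma~\ref{lem:count}, and the leftover edges form a piece satisfying (i).

Let $F_G$ be the part of the sum $F$ over a piece $G$. Expanding $|F_G|^k$ and
applying \eqref{eq:balanced} and Lemma~\ref{lem:count} gives
\[
\|F_G\|_k\le2^{(1-s)/2}\cdot32k4^kM\le46\,k4^k2^{n/2}.
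\]
There are at most $n(2n+1)\le3n^2$ pieces in all, and the triangle inequality
finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Let $\rho=\ket{\psi_Q}\bra{\psi_Q}$. Given $b:\cP_n\to[-1,1]$, put
$\beta_P=\frac12(b(P)-b(-P))$ and $W=2^{-n}\sum_{P\in\cP_n^+}\beta_PP$. In the
notation of Lemma~\ref{lem:moment},
\[
\inn{b,f_\rho}_D=2^{-n}\bra{\psi_Q}W\ket{\psi_Q}=4^{-n}F(Q).
\]
The entries $W_{xy}$ with $x+y=c$ come from the $2^n$ Pauli matrices
proportional to $X^cZ^z$, $z\in\F_2^n$. These are orthogonal with squared
Frobenius norm $2^n$, so $\sum_{x+y=c}|W_{xy}|^2\le4^{-n}\cdot2^n\cdot2^n=1$.

Take $n$ large and $k=2\lfloor\delta n/8\rfloor$. By Lemma~\ref{lem:moment} and
Markov's inequality, $|\inn{b,f_\rho}_D|$ exceeds $2^{-(3/2-\delta)n}$ with
probability at most
\[
p=\big(140\,n^2k4^k2^{-\delta n}\big)^k=2^{-(1/8-o(1))\delta^2n^2}.
\]
Conditioned on the $Q_{ij}$ with $i<j$, the state $\ket{\psi_Q}$ is uniform in
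an orthonormal basis. So \eqref{eq:parseval} and Lemma~\ref{lem:guess}, with
$\gamma=2^{1-n}$, let us take $p'=1/2$. Lemma~\ref{lem:union} now gives
$q\ge1/(6p)$.
\end{proof}

\subsection{An SQ learner below the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Draw independent uniform signs $\beta_P$ for $P\in\cP_n^+$, and consider the
query $\varphi(\pm P,\ell)=\pm\beta_P\ell$. Let $\rho\ne\rho'$ be stabilizer
states with groups $S$ and $S'$. The two expectations of the query differ by
$4^{-n}R$, where
\[
R=\sum_{P\in\cP_n^+}\beta_P\big(f_\rho(P)-f_{\rho'}(P)\big).
\]
As noted in \cite{GL22}, the proper subgroup $S\cap S'$ has at most $2^{n-1}$
elements. On $S\setminus S'$ we have $f_\rho=1$ and $f_{\rho'}\le0$, and no two
elements of $S$ differ only by a sign. Hence $\ex R^2\ge2^{n-1}$. A weighted sum
of independent signs has $\ex R^4\le3(\ex R^2)^2$, so by the Paley--Zygmund
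inequality, $R^2>\frac12\ex R^2$ with probability at least $1/12$. In that event
the two expectations differ by more than $2^{-3n/2-1}=2\tau$.

A stabilizer group has $n$ generators, so there are at most $2^{n(2n+1)}$
stabilizer states. By a union bound, some list of $O(n^2)$ queries separates
every pair of them by more than $2\tau$. The learner asks these queries and
outputs the only stabilizer state consistent with the answers.
\end{proof}

This learner uses few queries, but we make no claim about its running time.

\section{Discussion and open problems}

\paragraph{Sources of hardness.}
At tolerance $2^{-n}$ and above, hardness under $D$ comes entirely from the
rarity of informative measurements. The number of stabilizer states and their
correlations play no role. For this reason our short proof does not address the
question in \cite{GL22} of finding stronger lower bounds under distributions on
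which the maximally mixed state predicts poorly.

\paragraph{The critical window.}
Theorem~\ref{thm:threshold} places the drop from $2^{\Omega(n^2)}$ to
polynomially many queries at tolerance $2^{-(3/2+o(1))n}$. Is the query
complexity at tolerance $2^{-3n/2+u}$ equal to $2^{\Theta(u^2)}$, up to
polynomial factors, throughout $1\le u\le n/2-3$?

\end{document}
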